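# THE CRITICAL WEIGHT: WHEN MUST OVER-SQUASHING LEAVE NEGATIVE CURVATURE NEARBY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge can be severely over-squashed while its own curvature is positive. Weighted Augmented Forman-3 curvature (WAF3) was designed to reduce such misses by discounting each neighbor of degree $d$, with the recommended weight $(1+d)^{-1}$. We ask which weights guarantee that an over-squashed edge has a negatively curved edge *nearby*. For the weights $(1+d)^{-p}$ with $p\ge0$, the answer is a threshold: **a guarantee that is uniform in the degrees exists if and only if $p<1$**. In that range, if the normalized sensitivity of a depth-$L$ GCN across an edge falls below $c_pL^{-1/2-1/(1-p)}$, then a negative edge lies within distance $O_p(\sqrt L+\log\log\Delta)$, where $\Delta$ bounds the degrees. The exponent is optimal, and both terms of the radius are needed for $0<p<1$. For $p\ge1$, including the recommended weight, the sensitivity can be arbitrarily small in a graph whose edges are all positive. The proof rests on a rigidity theorem for arbitrary node weights: a graph without negative edges is a cycle of cliques or lies within a universal distance of one shortest path.

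## 1 INTRODUCTION

On a manifold, non-negative Ricci curvature limits the growth of volume and therefore the speed at which heat dissipates. Graph learning has mostly used the opposite direction. Following Topping et al. (2021), very negative curvature is treated as evidence of over-squashing (Alon & Yahav, 2020), and rewiring methods act on the most negative edges (Nguyen et al., 2023; Fesser & Weber, 2024).

The paper that introduced WAF3 (Anonymous, n.d.) showed that this evidence can be absent. In its counterexamples, an edge approaches the smallest possible sensitivity while eight standard curvatures remain positive on it. That paper proves that WAF3 is not bounded away from zero on these examples, for any weight that vanishes at infinity. It then compares the exponents $p=0,\frac12,1,2$ experimentally and selects $p=1$.

In those counterexamples, however, the missed edge touches edges of very negative Forman curvature. A method that inspects a neighborhood would still find the right place. This suggests a question about all graphs:

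> *For which weights must an over-squashed edge have a negative edge nearby, and how far away can that edge be?*

We answer it in three parts.

❶ **A rigidity theorem (Section 3).** Whatever the node weights, a negative edge appears wherever the graph branches. Graphs without negative edges are coarsely one-dimensional.

❷ **A necessity theorem (Section 4).** For $0\le p<1$, the absence of nearby negative edges gives a polynomial lower bound on sensitivity. Neither its exponent nor its constant depends on the degrees. The recent growth and displacement bounds under non-negative Ollivier–Ricci curvature (Bai et al., 2026; Ding et al., 2026; Zhou, 2026) do depend on them.

❸ **Matching constructions (Section 5).** The guarantee fails for every $p\ge1$. Below this threshold we show that the exponent is exact and that the search radius is essentially optimal.

## 2 PRELIMINARY

**Graphs.** Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite, simple and connected, with at least one edge. Let $\mathcal B_r(u)$ be the set of nodes within distance $r$ of $u$, and let $\mathcal B(u)=\mathcal B_1(u)$. Put $D_u=|\mathcal B(u)|=1+d_u$ and $\Delta=\max_uD_u$. A *blow-up* of a graph replaces each node by a non-empty clique and each edge by all edges between the two cliques.

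**Over-squashing.** A GCN propagates by $\widetilde{\mathbf A}$, where $\widetilde{\mathbf A}_{uv}=(D_uD_v)^{-1/2}$ for $v\in\mathcal B(u)$ and all other entries vanish. Under the usual assumption that all computation paths are active with the same probability $\rho$ (Di Giovanni et al., 2023),

$$\Big\|\mathbb E\,\frac{\partial\mathbf h_{\mathsf t}^{(L)}}{\partial\mathbf h_{\mathsf s}^{(0)}}\Big\|=\rho\,\Big\|\prod_{l=0}^{L-1}\mathbf W^{(l)}\Big\|\,(\widetilde{\mathbf A}^L)_{\mathsf{st}}.$$

Our results concern the last factor, which contains all dependence on the graph.

**Definition 1** (retention)**.** *The retention of an edge $(\mathsf s,\mathsf t)$ at depth $L$ is*

$$\mathsf{Ret}_L(\mathsf s,\mathsf t):=(\widetilde{\mathbf A}^L)_{\mathsf{st}}\big/\widetilde{\mathbf A}_{\mathsf{st}}.$$

The normalization removes the effect of degree alone: every complete graph has retention $1$. The infimum found by Anonymous (n.d., Lemma 2) corresponds to the retention $(1/D_{\mathsf s}+1/D_{\mathsf t})^{L-1}$, which decays exponentially unless the graph is a single edge.

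**Weighted curvature.** For $w:\mathcal V\to(0,\infty)$, write $w(X)=\sum_{u\in X}w(u)$. The curvature of an edge is

$$F_w(u,v):=w\big(\mathcal B(u)\cap\mathcal B(v)\big)-w\big(\mathcal B(u)\setminus\mathcal B(v)\big)-w\big(\mathcal B(v)\setminus\mathcal B(u)\big).$$

WAF3 is the case $w(u)=f(d_u)$. We write $\mathsf{WAF3}_p$ when $w(u)=D_u^{-p}$, so $\mathsf{WAF3}_0$ is the Augmented Forman-3 curvature AF3. A node set is **clean** if no edge with both ends in it has negative curvature.

All proofs are in Appendix A. Earlier work is discussed in Appendix B.

## 3 NO WEIGHTING CAN HIDE A BRANCH

In this section the weights are arbitrary. They may be learned, and their ratios need not be bounded.

**Definition 2** (branch node)**.** *A node $x$ is a branch node if it is the midpoint of a shortest path $\Pi$ of length $18$ and some node $q$ satisfies $\operatorname{dist}(q,x)=\operatorname{dist}(q,\Pi)=7$.*

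**Theorem 3** (Branching forces negative curvature)**.** *If $x$ is a branch node, then $\mathcal B_9(x)$ contains an edge with $F_w<0$, for every positive weighting $w$.*

**Theorem 4** (Rigidity)**.** *Suppose that some positive weighting makes every edge of $\mathcal G$ non-negative. Then either $\mathcal G$ is a blow-up of a cycle, or every node lies within distance $35$ of any shortest path that realizes the diameter.*

Both alternatives occur. Every blow-up of a path or cycle becomes non-negative when each clique receives total weight $1$. We have not optimized the constants.

The idea behind Theorem 3 is to add up curvatures around the branch, with coefficients chosen so that every node contributes non-positively. The sum is then negative whatever the weights are.

- **Observation 1**: All nodes far from the boundary of a square or triangular grid are branch nodes. An abundance of triangles does not prevent negative WAF3.
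- **Observation 2**: The missed over-squashing ratio (MOSR) of Anonymous (n.d.) counts only misses. Since branching alone produces negative edges, a low MOSR should be read together with a false-alarm rate.

## 4 BELOW THE CRITICAL WEIGHT, NEGATIVE CURVATURE IS NECESSARY

For $0\le p<1$, put

$$\theta:=\frac1{1-p},\qquad\gamma:=\frac12+\theta.$$

**Theorem 5** (Necessity)**.** *For each $0\le p<1$ there are $c,C>0$, depending only on $p$, with the following property. If an edge of any graph satisfies*

$$\mathsf{Ret}_L(\mathsf s,\mathsf t)<c\,L^{-\gamma}$$

*for some $L\ge1$, then $\mathcal B_R(\mathsf s)$ contains an edge with $\mathsf{WAF3}_p<0$, where*

$$R=C\sqrt L+\log_{1/p}\log_2\Delta.$$

*For $p=0$, the second term is omitted.*

To see where the exponent comes from, consider the neighborhood weight $S(u)=w(\mathcal B(u))$. In a clean region, $S$ grows at most linearly with distance. For $p<1$, a contraction argument shows that $D_u$ is comparable to $S(u)^\theta$. The region is one-dimensional, so the number of edges in a ball of radius $r$ grows at most like $r^{1+2\theta}$. Finally, a constant fraction of the signal stays within distance $O(\sqrt L)$. The signal is therefore diluted by a factor of at most $O(L^{1/2+\theta})$.

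- **Observation 3**: For AF3, non-negative curvature within distance $O(\sqrt L)$ certifies $\mathsf{Ret}_L\ge cL^{-3/2}$, with absolute constants.
- **Observation 4**: If the constants may depend on $\Delta$ and $f$, the same proof gives the exponent $\frac12$ for every positive weight function $f$. The choice of $p$ matters when degrees vary widely.

## 5 THE THRESHOLD, THE EXPONENT AND THE RADIUS

At $p=1$, every regular graph has $S\equiv1$, so control of $S$ no longer controls the degrees. The guarantee then fails, even if the entire graph is searched.

**Theorem 6** (Failure for $p\ge1$)**.** *For every $p\ge1$ and $\varepsilon>0$, there is a graph with $\mathsf{WAF3}_p>0$ on all edges and an edge satisfying $\mathsf{Ret}_L(\mathsf s,\mathsf t)\le\varepsilon$ for every $L\ge2$.*

**Theorem 7** (Sharpness for $p<1$)**.** *Let $0\le p<1$.*

1. *For every $L\ge2$, some graph with $\mathsf{WAF3}_p>0$ on all edges has an edge with $\mathsf{Ret}_L\le C_pL^{-\gamma}$.*
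2. *For all integers $R,L\ge1$, some graph of maximum degree $3$ has an edge with $\mathcal B_R(\mathsf s)$ clean and $\mathsf{Ret}_L\le3e^{-c_0L/R^2}$. Here $c_0>0$ is absolute.*
3. *Let $p>0$ and $\varepsilon>0$. There are graphs with arbitrarily large $\Delta$ and an edge such that $\mathsf{Ret}_L\le\varepsilon$ for all $L\ge2$, while $\mathcal B_R(\mathsf s)$ is clean for $R=\log_{1/p}\log_2\Delta-C_{p,\varepsilon}$.*

Thus $\gamma$ is exact, and so is the doubly logarithmic term, including its base. The term $C\sqrt L$ cannot be replaced by $o(\sqrt{L/\log L})$.

Table 1: Guarantees for the four weights tested by Anonymous (n.d.). The middle column is the infimum of $\mathsf{Ret}_L$, for $L\ge2$, over all graphs without negative edges.

| Weight $f(d)$ | Worst retention | Sufficient search radius |
|---|---|---|
| $1$ | $\Theta(L^{-3/2})$ | $O(\sqrt L)$ |
| $(1+d)^{-1/2}$ | $\Theta(L^{-5/2})$ | $O(\sqrt L)+\log_2\log_2\Delta$ |
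| $(1+d)^{-1}$ | $0$ | none |
| $(1+d)^{-2}$ | $0$ | none |

## 6 CONCLUSION

Negative curvature is necessary for over-squashing once we look near the affected edge, provided that the weight exponent is below $1$. The empirically preferred weight is exactly the first power for which the uniform guarantee is lost. These are worst-case statements, and they do not contradict its good average performance. They show that the weight $(1+d)^{-1/2}$, whose reported MOSR is only slightly higher, has a guarantee that $(1+d)^{-1}$ lacks.

## 7 REPRODUCIBILITY STATEMENT

The paper is theoretical, and no proof relies on computation. Apart from textbook facts, the only external result used is Cheeger's inequality, stated in Appendix A.6.

## REFERENCES

U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. arXiv:2006.05205, 2020.

Anonymous. Rethinking the gold standard: Why discrete curvature fails to fully capture over-squashing in GNNs? Manuscript under double-blind review, n.d.

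S. Bai, H. Cheng, and B. Hua. Bounded-degree graphs with nonnegative Ollivier–Ricci curvature have polynomial volume growth. arXiv:2612.08697, 2026.

T. Coulhon and A. Grigor'yan. On-diagonal lower bounds for heat kernels and Markov chains. *Duke Math. J.*, 89, 1997.

T. Coulhon and A. Grigor'yan. Random walks on graphs with regular volume growth. *Geom. Funct. Anal.*, 8, 1998.

D. Cushing, S. Liu, F. Münch, and N. Peyerimhoff. Curvature calculations for antitrees. In *Analysis and Geometry on Graphs and Manifolds*. Cambridge University Press, 2020.

F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, and M. Bronstein. On over-squashing in message passing neural networks: The impact of width, depth, and topology. *ICML*, 2023.

Y. Ding, S. Liu, and C. Zhou. A short proof of polynomial growth under nonnegative Ollivier–Ricci curvature. arXiv:2612.15157, 2026.

L. Fesser and M. Weber. Mitigating over-smoothing and over-squashing using augmentations of Forman–Ricci curvature. *Learning on Graphs*, 2024.

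R. Forman. Bochner's method for cell complexes and combinatorial Ricci curvature. *Discrete Comput. Geom.*, 29, 2003.

M. Hehl and F. Münch. Betti number estimates for non-negatively curved graphs. arXiv:2503.11222, 2025.

B. Hua and F. Münch. Every salami has two ends. arXiv:2105.11887, 2021.

J. Jost and F. Münch. Characterizations of Forman curvature. arXiv:2110.04554, 2021.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80, 1958.

K. Nguyen, N. M. Hieu, V. D. Nguyen, N. Ho, S. Osher, and T. M. Nguyen. Revisiting over-smoothing and over-squashing using Ollivier–Ricci curvature. *ICML*, 2023.

J. Salez. Sparse expanders have negative curvature. *Geom. Funct. Anal.*, 32, 2022.

J. Topping, F. Di Giovanni, B. Chamberlain, X. Dong, and M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. arXiv:2111.14522, 2021.

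Q. Xia. Curvature-distortion numbers of graphs: Nonnegative Lin–Lu–Yau curvature. arXiv:2609.12125, 2026.

C. Zhou. Pointwise subexponential growth and near-diffusive displacement on bounded-degree graphs with non-negative Ollivier–Ricci curvature. arXiv:2607.27162, 2026.

## A PROOFS & DERIVATIONS

### A.1 Basic identities

We say that $z$ *sees* $u$ if $u\in\mathcal B(z)$. The nodes that $z$ sees on a shortest path lie among three consecutive ones.

Write $F=F_w$, $S(u)=w(\mathcal B(u))$ and $I(u,v)=w(\mathcal B(u)\cap\mathcal B(v))$. Then $F(u,v)=3I(u,v)-S(u)-S(v)$ and $I(u,v)\le S(v)$. Hence, if $u=v$ or $uv$ is a non-negative edge,

$$I(u,v)\ge\frac{S(u)+S(v)}3,\qquad S(v)\ge I(u,v)\ge\frac{S(u)}2.\tag{1}$$

Give the edges coefficients $\lambda(e)\ge0$. For $X\subseteq\mathcal V$, let $\Lambda(X)$ be the total coefficient of the edges with both ends in $X$, minus that of the edges with exactly one end in $X$. Exchanging sums gives

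$$\sum_e\lambda(e)F(e)=\sum_zw(z)\,\Lambda(\mathcal B(z)).\tag{2}$$

So if every $\Lambda(\mathcal B(z))$ is non-positive and one is negative, the support of $\lambda$ contains a negative edge.

**Lemma 8.** *If all edges of a shortest path $x_0,\dots,x_r$ are non-negative, then $m_i:=I(x_i,x_{i+1})$ is concave on $0\le i<r$.*

*Proof.* No node is counted in all of $m_{i-1},m_i,m_{i+1}$. A node counted twice sees both $x_i$ and $x_{i+1}$, and a node counted once sees at least one of them. Thus $m_{i-1}+m_i+m_{i+1}\le S(x_i)+S(x_{i+1})\le3m_i$. □

### A.2 Proof of Theorem 3

We first compute (2) for two configurations. Neither is required to be an induced subgraph.

**The spider.** Take three legs $oa_1a_2$, $ob_1b_2$, $oc_1c_2$, with coefficient $1$ on all six edges. The leg $oa_1a_2$ contributes to $\Lambda(X)$ as follows.

| $X\cap\{a_1,a_2\}$ | $\emptyset$ | $\{a_1\}$ | $\{a_2\}$ | $\{a_1,a_2\}$ |
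|---|---|---|---|---|
| $o\notin X$ | $0$ | $-2$ | $-1$ | $0$ |
| $o\in X$ | $-1$ | $0$ | $-2$ | $2$ |

Therefore $\Lambda(X)\le0$ unless $X$ contains one entire leg and the neighbor of $o$ on another leg.

**The net.** Let a shortest path $\Pi'$ contain the segment $a_6\cdots a_1b_1\cdots b_6$. Let $c_1\cdots c_6$ be a shortest path disjoint from $\Pi'$, with $c_1$ adjacent to $a_1$ and $b_1$. Assume:

($*$) A node that sees $c_2$ sees at most two nodes of $\Pi'$. A node that sees $c_3$ sees at most one.

Let $\mathcal H$ consist of the triangle $a_1b_1c_1$ and the three legs. We claim that $\mathcal H$ contains a negative edge. Give the triangle edges coefficient $3$, and give the $i$-th edge of each leg coefficient $\lambda_i=6-i$.

The value $\Lambda(\mathcal B(z))$ is the sum of $\Lambda$ over the components that $\mathcal B(z)$ induces in $\mathcal H$. Each component has at most three nodes on $\Pi'$ and at most three on the $c$-leg. By ($*$), it has at most four nodes in total. An initial segment of a leg with $\alpha$ nodes contributes $\psi(\alpha)$ through the edges of that leg, where $\psi(1)=-5$, $\psi(2)=1$ and $\psi(3)=6$. There are three kinds of component.

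- *Three triangle nodes.* The value is $9+\psi(\alpha_1)+\psi(\alpha_2)+\psi(\alpha_3)$ with $\alpha_1+\alpha_2+\alpha_3\le4$. This is at most $0$.
- *Two triangle nodes.* The value is $-3+\psi(\alpha_1)+\psi(\alpha_2)$ with $\alpha_1+\alpha_2\le4$. This is at most $-1$.
- *At most one triangle node.* The component is a segment of one leg. Treat the two triangle edges at the base of the leg as one edge with $\lambda_0=6$, and put $\lambda_6=0$. Since $\lambda_i$ is linear, a segment of three nodes has value $0$. Shorter segments have negative value.

For $z=a_6$, one component is $\{a_5,a_6\}$, so $\Lambda(\mathcal B(z))<0$. The claim follows from (2).

**Finding a spider or a net.** Suppose that $\mathcal B_9(x)$ is clean. Write $\Pi=(x_{-9},\dots,x_9)$ with $x_0=x$, and take a path $x,q_1,\dots,q_7$ with $\operatorname{dist}(q_j,\Pi)=j$. Let $Y$ be the set of neighbors of $q_2$ that see a node of $\Pi$. It contains $q_1$ and is disjoint from $\Pi$. Its members are within distance $3$ of $x$, so they see only nodes $x_i$ with $|i|\le4$. This leaves room on $\Pi$ for all legs used below, and all configurations lie in $\mathcal B_9(x)$.

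Suppose first that some $y\in Y$ sees two consecutive nodes of $\Pi$, while no member of $Y$ sees two nodes of $\Pi$ at distance $2$. Then $\Pi$ and $y,q_2,\dots,q_6$ form a net satisfying ($*$), a contradiction.

Two cases remain.

- If every member of $Y$ sees exactly one node of $\Pi$, put $\Pi_1=\Pi$, $o=x$ and $c_j=q_j$.
- If some $y\in Y$ sees $x_{i-1}$ and $x_{i+1}$, form $\Pi_1$ by replacing $x_i$ with $o=y$, and put $c_j=q_{j+1}$.

In both cases $\Pi_1$ is a shortest path, $o$ has position in $[-3,3]$, and $\operatorname{dist}(c_j,\Pi_1)=j$ for $1\le j\le6$. Moreover, a node that sees $c_2$ sees at most one node of $\Pi_1$. In the second case this holds because a node that sees $q_3$ sees nothing on $\Pi$.

Form the spider at $o$ from the two directions of $\Pi_1$ and the leg $oc_1c_2$. We have $\Lambda(\mathcal B(c_3))=-1$. By cleanness and (2), some $z$ has $\Lambda(\mathcal B(z))>0$, so $z$ sees an entire leg and the neighbor of $o$ on another.

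The entire leg cannot be the $c$-leg, since then $z$ would see $c_2$ and two nodes of $\Pi_1$. By symmetry, assume that $z$ sees $o,a_1,a_2$. It cannot see $b_1$, so it sees $c_1$. Also, $z$ is none of the $c_j$, each of which sees at most one node of $\Pi_1$.

Replace $a_1$ by $z$ to obtain a shortest path $\Pi'$. Now $c_1$ sees its consecutive nodes $z$ and $o$. Only one node was replaced, so ($*$) holds. This net gives the final contradiction. □

### A.3 Proof of Theorem 4

Let $\Pi=(x_0,\dots,x_r)$ be a shortest path with $r\ge36$. Call $\operatorname{dist}(x_0,v)$ the *level* of $v$. The *tube* of $\Pi$ is the union of the sets

$$T_j=\{v:\operatorname{dist}(x_0,v)=j,\ \operatorname{dist}(v,\Pi)\le6\},\qquad16\le j\le r-16.$$

**Lemma 9.** *Suppose that $\mathcal B_{2r}(x_0)$ is clean.*

*(a) We have $T_j\subseteq\mathcal B_{12}(x_j)$. A neighbor of a tube node belongs to the tube whenever its level is in $[16,r-16]$.*

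*(b) Either $\mathcal G$ is a blow-up of a cycle of length at most $2r+1$, or every walk from $x_0$ to $x_r$ within $\mathcal B_r(x_0)$ meets every $T_j$.*

*Proof.* (a) If $v\in T_j$ and $\operatorname{dist}(v,x_i)\le6$, then $|i-j|\le6$. This gives the inclusion. If $\operatorname{dist}(v,\Pi)=\operatorname{dist}(v,x_i)=7$, Theorem 3 forces $i\le8$ or $i\ge r-8$. The level of $v$ is then at most $15$ or at least $r-15$. This gives the second assertion.

(b) For $16\le j\le r-17$, let $\omega_j$ count the steps of a walk from $T_j$ to $T_{j+1}$, minus the reverse steps. By (a), all $\omega_j$ have a common value $\omega$ on a closed walk. If $\omega\ne0$, the walk visits $T_{16}$ and $T_{r-16}$, so its length is at least $8$.

Suppose that a walk as in (b) misses some $T_j$. Following $\Pi$ and returning along this walk gives a closed walk in $\mathcal B_r(x_0)$ with $\omega=1$. Fix a shortest path from $x_0$ to each of its nodes. These paths decompose it into closed walks of length at most $2r+1$, one of which has $\omega\neq0$.

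Let $Z=(z_i)_{i\in\mathbb Z/n}$ be any shortest closed walk with $\omega\ne0$. Then $8\le n\le2r+1$. Since $Z$ meets $T_{16}$, it lies in the clean set $\mathcal B_{r+16}(x_0)$. It is an isometric cycle, because a shortcut would split it into two shorter closed walks, one with $\omega\ne0$. Hence the nodes of $Z$ seen by any node lie among three consecutive ones.

Apply (2) with coefficient $1$ on $Z$. A node contributes zero if it sees no node of $Z$ or three consecutive ones, and it contributes negatively otherwise. By cleanness, only the first two possibilities occur.

Let $v$ see $z_{i-1},z_i,z_{i+1}$. Replacing $z_i$ by $v$ preserves $\omega$, since closed walks of length $4$ have $\omega=0$. The conclusion above therefore applies to the new cycle as well. For any node $u$, the sets of positions that it sees on the two cycles agree outside $i$, and each has size $0$ or $3$. So they are equal, which proves $\mathcal B(v)=\mathcal B(z_i)$.

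Put $V_i=\{v:\mathcal B(v)=\mathcal B(z_i)\}$. Every $v\in V_i$ now satisfies $\mathcal B(v)=V_{i-1}\cup V_i\cup V_{i+1}$. By connectedness, $\mathcal G$ is a blow-up of $Z$. □

To prove Theorem 4, let $\Pi$ realize the diameter $r$. We may assume that $r\ge36$ and that $\mathcal G$ is not a blow-up of a cycle. Let $\operatorname{dist}(v,\Pi)=\operatorname{dist}(v,x_i)=k\ge7$. By Theorem 3, we can orient $\Pi$ so that $i\le8$.

Walk along $\Pi$ from $x_0$ to $x_i$, then by shortest paths to $v$ and on to $x_r$. On the first two parts, every node within distance $6$ of $\Pi$ has level at most $14$. By Lemma 9(b), the third part contains some $u\in T_{16}$. Hence

$$r\ge\operatorname{dist}(v,u)+\operatorname{dist}(u,x_r)\ge(k-6)+(r-16),$$

and $k\le22$. □

### A.4 Proof of Theorem 5

**Lemma 10.** *For each $k\ge2$ there is an absolute constant $C_k$ such that, for every weighting, $w(\mathcal B_k(x))\le C_kS(x)$ whenever $\mathcal B_{k+2}(x)$ is clean.*

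*Proof.* Put $S=S(x)$ and first let $k=2$. Choose a maximal set $\{z_0=x,z_1,\dots,z_n\}\subseteq\mathcal B_2(x)$ with $I(z_i,z_j)<S/50$ for $i\ne j$. By (1), each $z_i$ with $i\ge1$ is at distance $2$ from $x$. Let $Y_i=\mathcal B(x)\cap\mathcal B(z_i)\ne\emptyset$.

For $y\in Y_i$, each of $\mathcal B(x)$ and $\mathcal B(z_i)$ contains at least half the weight of $\mathcal B(y)$. Their overlap weighs less than $S/50$. Thus

$$I(y,x)<\frac{S(y)}2+\frac S{50},\qquad w\big(\mathcal B(y)\setminus(\mathcal B(x)\cup\mathcal B(z_i))\big)<\frac S{50}.$$

Let $y'\in Y_j$ with $j\ne i$. A node of $\mathcal B(y)\cap\mathcal B(y')$ lies in $\mathcal B(x)$, in $\mathcal B(z_i)\cap\mathcal B(z_j)$, or in one of the two exceptional sets just bounded. Since $S(y)+S(y')\ge S$,

$$I(y,y')<\frac{S(y)+S(y')}4+\frac{4S}{50}<\frac{S(y)+S(y')}3.$$

By (1), $y$ and $y'$ are distinct and non-adjacent.

Apply (2) to the single leg $x,y,z_i$. The table in A.2 gives

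$$2w(Y_i)\ge w(\mathcal B(x)\setminus\mathcal B(y))\ge\sum_{j\ge1,\ j\ne i}w(Y_j).$$

Choosing $Y_i$ of least weight shows that $n\le3$.

By maximality and $S(z_i)\ge S/4$, every $z\in\mathcal B_2(x)$ has $I(z,z_i)\ge S/50$ for some $i$. Also,

$$\sum_zw(z)I(z,z_i)=\sum_{u\in\mathcal B(z_i)}w(u)S(u)\le2S(z_i)^2\le32S^2.$$

Hence $w(\mathcal B_2(x))\le6400S$.

For the induction step, let $z\in\mathcal B_{k+1}(x)$. Choose $y\in\mathcal B(z)\cap\mathcal B_k(x)$ and $y'\in\mathcal B(y)\cap\mathcal B_{k-1}(x)$. Then $w(\mathcal B_2(z)\cap\mathcal B_k(x))\ge I(y,y')\ge2^{-k-1}S$. Multiplying by $w(z)$ and summing gives

$$2^{-k-1}S\,w(\mathcal B_{k+1}(x))\le\sum_{u\in\mathcal B_k(x)}w(u)\,w(\mathcal B_2(u))\le6400\cdot2^kS\,w(\mathcal B_k(x)).\qquad\square$$

From now on $w(u)=D_u^{-p}$. Constants implied by $\lesssim$ and $\asymp$ depend only on $p$.

**Lemma 11.** *Let $0\le p<1$. Put $k_0=\lceil\log_{1/p}\log_2\Delta\rceil$, or $k_0=0$ if $p=0$. If $\mathcal B_{k_0}(u)$ is clean, then*

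$$D_u\asymp S(u)^\theta,\qquad w(u)\asymp S(u)^{1-\theta}.\tag{3}$$

*Proof.* The case $p=0$ is immediate. Otherwise let $\xi(v)=\log_2D_v-\theta\log_2S(v)$. Since $\Delta^{-1}\le S\le\Delta$, we have $|\xi|\le2\theta\log_2\Delta$ everywhere.

Suppose that $\mathcal B(v)$ is clean. The number $S(v)/D_v$ is the mean of $D_z^{-p}$ over $z\in\mathcal B(v)$. Using $\theta-1=p\theta$, it follows that

$$\log_2\frac{D_v}{S(v)}=\xi(v)+p\theta\log_2S(v)$$

lies between the smallest and largest values of $p\log_2D_z=p\xi(z)+p\theta\log_2S(z)$ on $\mathcal B(v)$. By (1),

$$|\xi(v)|\le p\max_{z\in\mathcal B(v)}|\xi(z)|+p\theta.$$

Iterating $k_0$ times gives $|\xi(u)|\le2\theta+p\theta^2$. This proves the first estimate. Raising it to the power $-p$ proves the second. □

We prove the contrapositive of Theorem 5. Put $r=\lceil C_1\sqrt L\rceil$, where $C_1\ge100$ will be fixed in Step 2. Choose $C$ so that $R\ge4r+k_0$, and assume that $\mathcal B_R(\mathsf s)$ is clean. Then (3) holds on $\mathcal B_{4r}(\mathsf s)$.

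The rest of the proof uses the form of the weights only through (3). For bounded degrees and any positive $f$, (3) holds with $\theta=0$ and constants depending on $\Delta$ and $f$. This yields Observation 4.

By (1), (3) and Lemma 10, every $u\in\mathcal B_{2r}(\mathsf s)$ satisfies

$$|\mathcal B_{44}(u)|\lesssim D_u,\qquad D_v\asymp D_u\ \ (v\in\mathcal B_{44}(u)),\qquad|\mathcal B(u)\cap\mathcal B(v)|\gtrsim D_u\ \ (v\in\mathcal B(u)).\tag{4}$$

**Step 1: volume growth.** Let $\operatorname{vol}(X)=\sum_{v\in X}D_v$. We claim that

$$\operatorname{vol}(\mathcal B_{r+1}(\mathsf s))\lesssim r^{1+2\theta}D_{\mathsf s}^2.\tag{5}$$

Let $v$ be at distance $j\in[1,r+1]$ from $\mathsf s$, and take a shortest path $(x_i)$ from $\mathsf s$ to $v$. If $j\ge2$, then $m_1\le S(x_1)\le2m_0$. Lemma 8 therefore gives $m_{j-1}\le jm_0$. Hence $S(v)\le2jS(\mathsf s)$ and $D_v\lesssim j^\theta D_{\mathsf s}$.

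Next let $j\ge36$, and let $v,v'$ be at distance $j$ from $\mathsf s$, with shortest paths $(x_i),(x_i')$. If $\mathcal B(x_{16})$ meets $\mathcal B(x'_{16})$, then $x'_{16}$ lies in the tube of the first path. By Lemma 9(a), so does $x'_{j-16}$. Thus $\operatorname{dist}(v,v')\le16+12+16=44$.

Consequently, nodes of this sphere at pairwise distance above $44$ give disjoint sets $\mathcal B(x_{16})\subseteq\mathcal B_{17}(\mathsf s)$, each of weight at least $2^{-16}S(\mathsf s)$. Lemma 10 bounds their number. So the sphere is covered by $O(1)$ balls of radius $44$ centered on it. By (4), its volume is $\lesssim j^{2\theta}D_{\mathsf s}^2$. The spheres with $j<36$ are handled directly by (4). Summing proves (5).

**Step 2: confinement.** Let $\mathbf P$ be the walk that moves from $u$ to a uniform node of $\mathcal B(u)$. We claim that, for $C_1$ large enough,

$$\mathbf P^k\big(x,\mathcal B_r(x)\big)\ge\tfrac13\qquad(x\in\mathcal B(\mathsf s),\ 0\le k\le L).\tag{6}$$

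We may assume that some node is farther than $r$ from $x$. This excludes the cycle alternative of Lemma 9(b).

Let $\tau$ be the first time the walk is at distance at least $r$ from $x$. Put $\epsilon=1/(4L)$ and $h(u)=\mathbb E_u(1+\epsilon)^{-\tau}$. Then $0<h\le1$, and $\mathbf Ph=(1+\epsilon)h$ on $\mathcal B_{r-1}(x)$. If $h(x)<\frac12$, then $\Pr_x(\tau\le L)\le e^{1/4}/2<\frac23$, which proves (6).

Suppose instead that $h(x)\ge\frac12$. Every node of $\mathcal B_{r-1}(x)$ has a neighbor with larger $h$. So some path in $\mathcal B_r(x)$, with $h\ge\frac12$ throughout, joins $x$ to a node at distance $r$. Take the tube of a shortest path with the same ends. By Lemma 9(b), each $T_j$ contains a node $u_j$ with $h(u_j)\ge\frac12$.

Define $\eta=\max(0,r/4-|j-r/2|)$ on $T_j$, and $\eta=0$ outside the tube. By Lemma 9(a), $\eta$ changes by at most $1$ along each edge. Edges along which it changes lie in tube levels with $|j-r/2|<r/4+1$. On these levels, concavity gives $m_j\ge\frac15\max_im_i$. By (1), (3) and (4), there is therefore a number $D_*$ such that on these levels $D_u\asymp D_*$ and $|T_j|\lesssim D_*$.

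Multiply $\mathbf Ph-h=\epsilon h$ by $D_u\eta_u^2h_u$ and sum over $u$:

$$\epsilon\sum_uD_u\eta_u^2h_u^2=\sum_{uv\in\mathcal E}\Big[h_uh_v(\eta_u-\eta_v)^2-(\eta_uh_u-\eta_vh_v)^2\Big]\lesssim rD_*^2.$$

For $|j-r/2|\le r/8$, we have $\eta\ge r/8-1$ on $\mathcal B(u_j)$. The mean of $h^2$ on this set is at least $(\mathbf Ph(u_j))^2\ge\frac14$. Each node belongs to at most three of these sets. The left side is therefore $\gtrsim\epsilon r^3D_*^2$. It follows that $r^2\lesssim L$, which is false for $C_1$ large enough. This proves (6).

**Step 3: retention.** The walk is reversible with respect to $(D_u)$, and $\mathsf{Ret}_L(\mathsf s,\mathsf t)=D_{\mathsf s}\mathbf P^L(\mathsf s,\mathsf t)$. Let $J=\mathcal B(\mathsf s)\cap\mathcal B(\mathsf t)$. For $0\le k\le L$,

$$\mathsf{Ret}_{2k+2}=\sum_{y\in\mathcal B(\mathsf s)}\sum_{z\in\mathcal B(\mathsf t)}\frac{\mathbf P^{2k}(y,z)}{D_z}\ge\sum_v\frac1{D_v}\Big(\sum_{y\in J}\mathbf P^k(y,v)\Big)^2\ge\frac{(|J|/3)^2}{\operatorname{vol}(\mathcal B_{r+1}(\mathsf s))}.$$

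The first inequality restricts $y,z$ to $J$ and uses reversibility. The second uses Cauchy–Schwarz and (6). By (4) and (5), the right side is $\gtrsim r^{-1-2\theta}\asymp L^{-\gamma}$. This settles even $L$.

For $y\in\mathcal B(\mathsf s)$, (4) gives

$$\mathbf P^2(\mathsf s,y)=\frac1{D_{\mathsf s}}\sum_{z\in\mathcal B(\mathsf s)\cap\mathcal B(y)}\frac1{D_z}\gtrsim\mathbf P(\mathsf s,y).$$

Hence $\mathsf{Ret}_L\gtrsim\mathsf{Ret}_{L-1}$, which settles odd $L\ge3$. Finally, $\mathsf{Ret}_1=1$. □

### A.5 Proof of Theorem 6

**Chains of cliques.** Blow up a path into cliques $V_0,\dots,V_\ell$ of sizes $n_0,\dots,n_\ell$. Put $D_i=n_{i-1}+n_i+n_{i+1}$ and $M_i=n_iD_i^{-p}$, with $n_i=M_i=0$ outside $[0,\ell]$. Edges inside a clique are positive. Edges between $V_i$ and $V_{i+1}$ have curvature

$$F_i=M_i+M_{i+1}-M_{i-1}-M_{i+2}.\tag{7}$$

Distinct nodes $\mathsf s,\mathsf t\in V_0$ have the same column $g$ in $\widetilde{\mathbf A}$. Since $\|\widetilde{\mathbf A}\|\le1$,

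$$\mathsf{Ret}_L=D_0\,g^{\mathsf T}\widetilde{\mathbf A}^{L-2}g\le D_0\|g\|^2=\frac{n_0}{D_0}+\frac{n_1}{D_1}\qquad(L\ge2).\tag{8}$$

It suffices to find positive *real* sizes. Indeed, replace $n_i$ by $\lceil Nn_i\rceil$ and let $N\to\infty$. The new values of $N^{p-1}F_i$ and $n_i/D_i$ converge to the old values of $F_i$ and $n_i/D_i$.

**The construction.** For small $\delta>0$, let $\mu_i=\delta\sqrt{i+1}$. Start from a point of the non-empty open set

$$U=\{(n_0,n_1):1<n_0<2,\ n_1>0,\ \delta/2<n_0(n_0+n_1)^{-p}<\delta\}.$$

For $i\ge1$, set

$$n_{i+1}=(n_i/\mu_i)^{1/p}-n_i-n_{i-1}.\tag{9}$$

Stop at the first $\ell$ for which this gives $n_{\ell+1}\le0$, and keep $n_0,\dots,n_\ell$.

We claim that the recursion stops for some starting point. If it never does, then $n_i^{p-1}<1/\mu_i$ for all $i\ge1$ and all points of $U$. For $p=1$ this is impossible, since $\mu_i\to\infty$. For $p>1$, each map $(n_{i-1},n_i)\mapsto(n_i,n_{i+1})$ is injective with Jacobian determinant $1$. The images of $U$ thus keep its area, but they lie in squares of side $\mu_i^{-1/(p-1)}\to0$. This is again impossible.

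Fix a starting point for which the recursion stops. As $\delta\to0$, uniformly on $U$,

$$\frac{n_0}{n_0+n_1}\asymp\delta^{1/p},\qquad\frac{n_1}{(n_1/\mu_1)^{1/p}}\asymp\delta^{1/p^2}.$$

For small $\delta$ we therefore have $\ell\ge2$, and the right side of (8) is below $\varepsilon$.

It remains to check the signs. We have $\delta/2<M_0<\mu_0$, $M_i=\mu_i$ for $1\le i<\ell$, and $0<M_\ell\le\mu_\ell$. By (7):

- $F_0\ge\delta(\frac12+\sqrt2-\sqrt3)>0$.
- $F_i\ge\mu_i+\mu_{i+1}-\mu_{i-1}-\mu_{i+2}>0$ for $1\le i\le\ell-2$, by strict concavity.
- $F_{\ell-1}>\mu_{\ell-1}-\mu_{\ell-2}>0$. □

### A.6 Proof of Theorem 7

**Part 1.** Take $\ell=4L$ and $\mu_i=(i+1)(\ell+1-i)$. The map $(n_i)\mapsto(\mu_iD_i^p)$ is $p$-Lipschitz in the metric $\max_i|\log(n_i/n_i')|$, so it has a positive fixed point. At this point $M_i=\mu_i$, and (7) gives $F_i=4$ for all $i$.

Scale and round as in A.5, so that all edges are positive and $M_i\asymp N^{1-p}\mu_i$. Consecutive $\mu_i$ are within a factor $2$, so $S\asymp M_i$ on $V_i$. Lemma 11 and $n_i=M_iD_i^p$ give

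$$n_i\asymp D_i\asymp n_0(i+1)^\theta\qquad(i\le2L).$$

The clique index of the walk is a Markov chain with $Q(i,j)=n_j/D_i\asymp1$ for $|i-j|\le1$. Its reversible measure is $\pi_i=n_iD_i/(n_0D_0)$, and $\pi_i\asymp(i+1)^{2\theta}$ for $i\le2L$. For $\mathsf s,\mathsf t\in V_0$ we have $\mathsf{Ret}_L=(D_0/n_0)Q^L(0,0)$.

We bound this return probability by Nash's method. For $k\le L$, put

$$g_k(i)=Q^k(i,0),\qquad\nu_k=\sum_i\pi_ig_k(i)^2=Q^{2k}(0,0),\qquad E_k=\sum_i(i+1)^{2\theta}\big(g_k(i+1)-g_k(i)\big)^2.$$

The function $g_k$ vanishes beyond $k$, and $\sum_i\pi_ig_k(i)=1$. Cauchy–Schwarz gives $g_k(i)^2\lesssim E_k(i+1)^{1-2\theta}$. Splitting the sum for $\nu_k$ according to whether $i+1<K$, we obtain

$$\nu_k\lesssim E_kK^2+E_k^{1/2}K^{1/2-\theta}\qquad(K>0).$$

The choice $K=E_k^{-1/(2\theta+3)}$ yields $E_k\gtrsim\nu_k^{1+1/\gamma}$. For $k<L$,

$$\nu_k-\nu_{k+1}=\frac12\sum_{i,j}\pi_iQ^2(i,j)\big(g_k(i)-g_k(j)\big)^2\gtrsim E_k.$$

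Therefore $\nu_{k+1}^{-1/\gamma}-\nu_k^{-1/\gamma}\gtrsim1$, and so $Q^L(0,0)\le\nu_{\lfloor L/2\rfloor}\lesssim L^{-\gamma}$.

**Part 2.** Subdivide every edge of the infinite $3$-regular tree into a path of length $2R+4$. Let $\mathsf s$ be the midpoint of one path and $\mathsf t$ a neighbor. All edges in $\mathcal B_R(\mathsf s)$ have curvature $0$.

A finite connected set containing $b$ nodes of degree $3$ has $b+2$ boundary edges, and it is covered by $2b+1$ of the paths. Hence $\Phi:=\inf_X|\partial X|/\operatorname{vol}(X)$, taken over finite non-empty $X$, is at least an absolute constant times $1/R$.

Cheeger's inequality for infinite networks states that $\|\widetilde{\mathbf A}\|\le1-\Phi^2/2$ (Lyons & Peres, 2016, Chapter 6). Since $\widetilde{\mathbf A}_{\mathsf{st}}=\frac13$, the claimed bound follows. Restricting to $\mathcal B_{L+R+3}(\mathsf s)$ gives a finite graph and changes neither $\mathsf{Ret}_L$ nor the curvatures in $\mathcal B_R(\mathsf s)$.

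**Part 3.** Run (9) for all $i\ge0$, with $\mu_i=\delta\sqrt{i+1}$, $n_{-1}=0$ and $n_0=1$. If $n_i\ge\max(2^i,n_{i-1})$, then $0<p<1$ gives

$$\frac{D_i}{n_i}=n_i^{1/p-1}\mu_i^{-1/p}\gtrsim\delta^{-1/p}.$$

Fix $\delta<1$ so small that this ratio is at least $\max(4,4/\varepsilon)$. By induction, $n_{i+1}\ge2n_i$ for all $i$, and the right side of (8) is at most $\varepsilon/2$. Moreover, $\log n_{i+1}\le(\log n_i+\log(1/\delta))/p$, so $\log n_i=O_{p,\varepsilon}(p^{-i})$.

For this infinite sequence, $M_i=\mu_i$ and $F_i\gtrsim\delta(i+1)^{-3/2}$. Replacing $n_i$ by $\lceil Nn_i\rceil$ multiplies $M_i$ by $N^{1-p}(1+O(2^{-i}/N))$. One sufficiently large $N$ therefore keeps every $F_i$ positive and the right side of (8) below $\varepsilon$.

Now truncate the chain at any $\ell\ge3$. This preserves $F_i$ for $i\le\ell-3$, so $\mathcal B_{\ell-2}(\mathsf s)$ is clean. Finally, $\Delta\le3\lceil Nn_\ell\rceil$ gives $\log_{1/p}\log_2\Delta\le\ell+O_{p,\varepsilon}(1)$, and $\Delta\to\infty$ as $\ell\to\infty$. □

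## B RELATED WORK

Topping et al. (2021), Nguyen et al. (2023) and Fesser & Weber (2024) derive bottlenecks from sufficiently negative curvature. Anonymous (n.d.) refutes the converse on the same edge and introduces WAF3. Its Theorem 5 concerns one family of graphs and treats all decaying weights alike. Our Theorems 5–7 concern all graphs and separate these weights.

The closest estimates come from non-negative Ollivier–Ricci curvature. Salez (2022) ruled out bounded-degree expanders. Zhou (2026) proved pointwise near-diffusive displacement for bounded degrees. Bai et al. (2026) and Ding et al. (2026) proved polynomial growth, and the latter also report a proof for reversible chains by Brena, Hutchcroft and Münch. The growth exponents depend on the maximum degree or the smallest transition probability. No degree-free version of our Theorem 5 holds for that curvature: $K_{d,d}$ has curvature zero and $\mathsf{Ret}_2=2/(d+1)$.

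The two settings are related. If each node, edge and triangle is weighted by the product of its node weights, then $F_w$ is the Forman curvature (Forman, 2003) in the weighted form of Jost & Münch (2021). By their Theorem 1.2, it bounds from below the Ollivier curvature of the walk that jumps to a neighbor $v$ at rate $w(v)$. Our hypothesis is thus stronger than an Ollivier bound for that walk. The GCN uses a different walk, and Lemma 11 is what connects the two.

Rigidity under non-negative Ollivier curvature has been studied through ends (Hua & Münch, 2021) and Betti numbers (Hehl & Münch, 2025). Xia (2026) asks which graphs admit edge weights of non-negative Lin–Lu–Yau curvature, and obtains restrictions on branching and a cycle alternative for the edges lying in no short cycle. These are the closest precedents for Theorem 4, which needs no assumption on short cycles and whose constants do not depend on the weights.

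Several of our tools are standard. Testing curvature against edge coefficients is a form of linear programming duality, which Jost & Münch (2021) also use. Lemma 8 is in the spirit of discrete Bonnet–Myers arguments. Step 2 uses a discrete Caccioppoli inequality (see Coulhon & Grigor'yan, 1998), and Step 3 adapts the usual Cauchy–Schwarz bound for return probabilities. General lower bounds from polynomial growth alone lose a logarithmic factor (Coulhon & Grigor'yan, 1997), which the tube structure lets us avoid. The upper bound in A.6 follows Nash (1958). Chains of cliques are the antitrees whose Bakry–Émery and Ollivier curvatures were computed by Cushing et al. (2020).
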